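# Leading Constants in Logarithmic Worst-Case Analysis of Recursive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close a synthesized bound $\gamma\ln n$ can come to the true worst-case running time of a recursive program. We consider programs that run $K$ phases on the same input, where each phase is a chain of recursive calls that tests one integer against constants and congruences and divides it by constants. For one phase, linear programming gives a measure function with the optimal $\gamma$. The sum of these constants is within a factor $K$ of the optimum for the whole program. Our main result is that, for $K\ge3$ and any two multiplicatively independent divisors, no algorithm achieves a factor smaller than $K/2$. For coprime divisors, such as 2 and 3, this holds even for deterministic programs. In contrast, the optimum is computable exactly when all divisors are powers of one integer. We leave $K=2$ open, but show that a factor below $4/3$ there would decide an intersection problem that contains Erdős's conjecture on the ternary digits of powers of 2.

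## 1 Introduction

Automated worst-case analysis produces bounds with explicit constants, and these constants matter whenever a bound is compared with a time budget. Chatterjee, Fu and Goharshady [1] synthesize *measure functions* by linear programming. They obtain $\frac{2}{\ln 2}\ln n+2$ for Binary-Search. For Merge-Sort, their coefficient of $n\ln n$ is $40.965$ with a restricted template and $25.02$ with the full one. This suggests a question: *can better synthesis always bring the leading constant close to the true one?*

Three lines of work bear on this question.

1. *Measure Functions.* They are complete, because the running time is itself a measure function [1]. This gives no way to find a tight one.
2. *Compositional Analysis.* Many tools combine bounds for the parts of a program [2,3,4]. The results are sound, with no general guarantee on the constant.
3. *Tight Asymptotic Bounds.* For some program models the exact order of growth is computable [5,6]. These results disregard constant factors.

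To our knowledge, two aspects have not been studied: how much precision in the constant an algorithm can guarantee, and which features of a program limit it. We study both for logarithmic running times.

*Our Contributions.* The results concern the one-variable programs defined in Section 2.

1. Linear programming gives the exact leading constant of one phase, and hence a factor-$K$ approximation for $K$ phases (Theorem 1).
2. If all divisors are powers of one integer, logarithmic running time is decidable and its constant is computable, even with branching recursion (Theorem 2).
3. For two multiplicatively independent divisors and $K\ge3$, no algorithm approximates the constant within a factor below $K/2$ (Theorem 3, Corollary 1). The same barrier applies to every sound, effective proof system (Corollary 2).

*Applicability.* The positive results are restricted to our fragment. The negative result applies to every analyzer whose input language contains the fragment. With independent divisors, two cases remain open: $K=2$, and factors in $[K/2,K)$.

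*Key Novelty.* The first two results adapt classical cycle and pumping arguments. The third is the main one. Our programs always terminate, never multiply their variable, and return no values. Their phases cannot communicate, and each phase can be analyzed exactly. The reduction makes the phases read different powers of one number hidden in the input. Any three of these readings force each other to describe a valid computation.

## 2 Dividing Programs

We use a fragment of the language of [1]. Integers $p,q\ge2$ are *multiplicatively independent* if $\log_pq$ is irrational. We write $\operatorname{ord}_\ell$ for the exponent of a prime $\ell$ in an integer, and $[z^s]U$ for the coefficient of $z^s$ in a polynomial $U$.

**Syntax.** A *dividing program* has finitely many functions and a list $f_1,\dots,f_K$ of entry functions. Each function has one parameter $n\ge0$ and no other variable. Bodies are built from **skip**, sequencing, conditionals, demonic choices **if** $\star$, and calls $g(\lfloor(n+c)/b\rfloor)$. Here $c\in\mathbb Z$, and the integer $b\ge2$ is the *divisor*. The argument of every executed call must lie in $[0,n)$. Guards are Boolean combinations of inequalities between linear expressions with floors, so they can express congruences.

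The program is *deterministic* if it has no $\star$. It is a *$K$-phase program* if every execution of a body makes at most one call. Its *phases* are $f_1(n),\dots,f_K(n)$.

**Running Time.** Every skip, branch and call takes one time unit. Let $T(f,n)$ be the worst-case time of $f(n)$ over all demonic choices. The program runs its entry functions in order on the same input, so we put $T(n)=\sum_iT(f_i,n)$.

**Definition 1 (Leading Constant).** The *leading constants* of the program and of its $i$-th entry function are
$$\kappa=\limsup_{n\to\infty}\frac{T(n)}{\ln n},\qquad \kappa_i=\limsup_{n\to\infty}\frac{T(f_i,n)}{\ln n}.$$
An algorithm *approximates $\kappa$ within a factor $\rho$* if it always returns a number $\gamma$ with $\kappa\le\gamma\le\rho\kappa$, in a form that can be evaluated to any precision.

**Example 1.** Let $C\ge1$, and for $j=1,2$ consider the following phase.

```
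f_j(n) { if n ≥ 1 then
           if n ≡ j (mod 2) then skip; ...; skip (C times) else skip fi;
           f_j(⌊n/2⌋)
         else skip fi }
```

Each phase has constant $(C+3)/\ln2$. Every binary digit is expensive for exactly one phase, so $\kappa=(C+7)/\ln2$. For large $C$, adding the two bounds loses almost a factor 2. ∎

**Normal Form.** Every expression is a linear function of $n$ plus a periodic one, so guards are eventually periodic. We can therefore compute a common multiple $M$ of the divisors and integers $n_0>\Gamma\ge0$ with the following property. For $n\ge n_0$, the possible executions of the body of $f$ depend only on the *state* $(f,n\bmod M)$. Each is an *alternative*, with a cost $w$ and a list of calls $g((n-c)/b)$, where $|c|\le\Gamma$ and the division is exact.

Suppose that an alternative of $(f,a)$ has such a call and that $ba'+c\equiv a\pmod M$. If $n'\ge n_0$ has residue $a'$, then $n=bn'+c$ exceeds $n'$ and has residue $a$. Thus $f(n)$ can call $g(n')$. We say that $n'$ *lifts* to $n$. Moreover,
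$$b(n'-\Gamma)\le n-\Gamma,\qquad n+\Gamma\le b(n'+\Gamma).\tag{1}$$

## 3 Optimal Measure Functions

As in [1], it suffices to specify a measure function at function entries. It is then a function $\eta\ge0$ with
$$\eta(f,n)\ge w+\sum_j\eta(g_j,n_j)$$
for every execution of the body of a reachable call $f(n)$, where $w$ is its cost and $g_j(n_j)$ are its calls. By induction, $T(f,n)\le\eta(f,n)$.

**Theorem 1 (Separate Analysis).** *In a $K$-phase program, each $\kappa_i$ is computable and is the optimum of a linear program. Phase $i$ has a measure function that, for $n\ge n_0$, has the form*
$$\eta(f,n)=\kappa_i\ln(n-\Gamma)+d_{f,\,n\bmod M}.$$
*Moreover, $\kappa\le\sum_i\kappa_i\le K\kappa$.*

With a single base, all calls read the same digits and can be analyzed together.

**Theorem 2 (One Base).** *Let all divisors of a dividing program be powers of an integer $b\ge2$. Then either $T(n)=O(\ln n)$ and $\kappa\ln b$ is rational, or $T(n)=\Omega(\ln^2n)$ along an infinite sequence of inputs. One can decide which case holds, and compute $\kappa$ in the first.*

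The proofs are in Appendices A and B.

## 4 The Reduction

We now show that two independent divisors leave little room to improve Theorem 1. Fix multiplicatively independent $p,q$, an integer $K\ge3$, and a rational $\varepsilon\in(0,1)$. Fix also a deterministic Turing machine with one semi-infinite tape, initially empty.

**Overview.** The reduction has five steps.

1. *Step 1.* We encode halting by a *table* that claims to list the coefficients of a polynomial $U$ and of $U^2$. A finite automaton can check everything except the squaring.
2. *Step 2.* We choose $K$ exponents $t$ in general position.
3. *Step 3.* For each $t$, a finite automaton tests whether the digits of a number have the form that some table predicts for $(1+U)^t$. Any three tests on suitably related numbers verify the squaring.
4. *Step 4.* Phase $t$ applies test $t$, and becomes expensive if the test succeeds.
5. *Step 5.* We estimate the leading constant.

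**Example 2.** Let $p=2$, $q=3$, and $n=2^{a}3^{\tau a}y$ with $y$ odd. For $t\le\tau$, divide $n$ by $2\cdot3^{\tau-t}$ until it is odd. The result is $u^ty$, where $u=3^a$. So phases that never communicate obtain terms of one geometric progression, and each can inspect its term in binary. The adversary controls any desired number of digits of $u$ through the choice of $a$. ∎

### 4.1 Step 1: Tables

We start from the shift encoding of Endrullis, Shallit and Smith [7]. Let $\Sigma$ consist of a separator $\#$ and the symbols used to write configurations, with $0\notin\Sigma$. For words $x,x'$ of equal length, let $[x,x']$ be the word with these two tracks. Let $H$ consist of the words
$$[\#A_0,\,0\cdots0]\;[\#A_1,\#A_0']\cdots[\#A_l,\#A'_{l-1}]\;[\#,\#]$$
in which $A_0$ is the initial configuration padded with blanks, $A_{j+1}$ is the successor of $A'_j$, and $A_l$ is halting. This language is effectively regular.

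A word is *shifted* if it has the form $(y_s,y_{s-\lambda})_{0\le s<m}$ for some $\lambda\ge1$, where $y_s=0$ for $s<0$. In a shifted word of $H$, the word $\#A'_0\cdots\#A'_{l-1}\#$ is a prefix of the first track, so $A'_j=A_j$ for all $j<l$. Conversely, a halting run written at constant width gives a shifted word. Hence $H$ contains a shifted word if and only if the machine halts.

Identify $\Sigma$ with $\{4,4^2,\dots,\mu\}$, where $\#=\mu\ge16$. The code $(y,y')\mapsto2y+4y'$ is injective on $(\Sigma\cup\{0\})^2$, because the summands occupy binary positions of different parity. Let $H'$ be the letterwise image of $H$. Its letters lie in $[8,6\mu]$.

**Definition 2 (Tables).** A *table* is a word $(\alpha_1,\beta_1)\cdots(\alpha_N,\beta_N)$ with
$$\alpha_1\cdots\alpha_N\in0^*\,1\,0^*\,2\,0^*\,\mu\,(\Sigma\cup\{0\})^*,\qquad \beta_1\cdots\beta_N\in0^*\,1\,0^*\,4\,0^*\,4\,0^*\,H'.$$
Put $U=\sum_s\alpha_sz^s$. The table is *correct* if $\beta_s=[z^s]U^2$ for all $s\le N$.

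Tables form a regular language. We use the following observation several times.

> (†) If $i\le N+1$ and $\beta_s=[z^s]U^2$ for all $s<i$, then at most two of the $\alpha_s$ with $s<i/2$ are non-zero.

Indeed, a third would be $\alpha_s=\mu$, giving $\beta_{2s}\ge\mu^2>6\mu$.

**Lemma 1.** *If a correct table exists, the machine halts. If the machine halts, there is a correct table with $U^3\equiv0\pmod{z^{N+1}}$.*

*Proof.* For any table, write $U=z^L(1+2z^\lambda+z^J\sum_sy_sz^s)$ with $0<\lambda<J$ and $y_0=\mu$. If $N<2(L+J)$, then
$$U^2\equiv z^{2L}\Big(1+4z^\lambda+4z^{2\lambda}+z^J\sum_s(2y_s+4y_{s-\lambda})z^s\Big)\pmod{z^{N+1}}.\tag{2}$$

For a correct table, (†) with $i=N+1$ gives $N<2(L+J)$. The first coefficient in (2) that exceeds 4 is at position $2L+J$, so the $H'$-part of the second track begins there. Three non-zero coefficients precede it, so $2\lambda<J$. The $H'$-part is therefore the code of a shifted word. That word lies in $H$, since the code is injective.

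Conversely, take a shifted word of $H$ with length $m$ and shift $\lambda$. Define $U$ as above with $J=2\lambda+m$ and $L=J+m$, and put $N=3L-1$. Then $N<2(L+J)$, and (2) gives a correct table. Since $N<3L$, the condition on $U^3$ holds. ∎

### 4.2 Step 2: Exponents

For a triple $t_1,t_2,t_3$, put
$$\omega_1=t_3-t_2,\qquad\omega_2=t_1-t_3,\qquad\omega_3=t_2-t_1.$$
Then $\sum\omega_j=\sum\omega_jt_j=0$. Consequently, positive numbers of the form $v_j=yu^{t_j}$ satisfy
$$v_1^{\omega_1}v_2^{\omega_2}v_3^{\omega_3}=1.\tag{3}$$

Let $\Phi$ be the finite set of polynomials $\alpha X+\delta\binom X2-\xi\binom X3$ with integers $0\le\alpha\le\mu$, $|\delta|\le5\mu^2$ and $\xi\in\{0,1\}$.

**Lemma 2.** *One can compute a set $S$ of $K$ positive integers with the following property. If $t_1<t_2<t_3$ lie in $S$, and $\varphi_1,\varphi_2,\varphi_3\in\Phi$ satisfy $\sum_j\omega_j\varphi_j(t_j)=0$, then $\varphi_1=\varphi_2=\varphi_3=\alpha X$ for some $\alpha$.*

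*Proof.* Regard $\sum_j\omega_j\varphi_j(t_j)$ as a polynomial in $t_1,t_2,t_3$, and suppose that it vanishes identically. Differentiating twice in $t_j$ shows that $\varphi_j=\alpha_jX$ for some $\alpha_j$. The polynomial is then
$$(\alpha_1-\alpha_3)t_1t_3+(\alpha_2-\alpha_1)t_1t_2+(\alpha_3-\alpha_2)t_2t_3,$$
so the $\alpha_j$ are equal. Every other choice of the $\varphi_j$ gives a non-zero polynomial. Thus the $K$ integers need only be distinct and avoid the zeros of finitely many non-zero polynomials. Such integers exist and can be found by enumeration. ∎

Put $\tau=\max S$ and $d_t(\alpha,\beta)=t\alpha+\binom t2\beta$.

### 4.3 Step 3: Digit Tests

The next lemma controls carries when a polynomial is evaluated at a small real number.

**Lemma 3.** *One can compute an integer $D$ with the following property. Let $i\ge1$. Let $V$ be a polynomial with $V(0)=0$, coefficients in $[0,\mu]$, and at most two non-zero coefficients at positions below $i/2$. Then, for $t\in S$ and $0<\zeta\le1/2$,*
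$$\sum_{s>i}\zeta^s\,[z^s](1+V)^t\le D\zeta^{i+1}.$$

*Proof.* A term of degree $i+s$ selects $t$ positions in the support of $1+V$, with sum $i+s$. All except a largest one are at most $(i+s)/2$. Each of these is either one of at most three positions below $i/2$, or one of at most $s+1$ integers in $[i/2,(i+s)/2]$. They determine the largest position. The coefficient is therefore at most $t\mu^t(s+4)^{t-1}$. Take
$$D\ge\sum_{s\ge1}\tau\mu^\tau(s+4)^{\tau-1}2^{1-s}.\qquad∎$$

Enlarge $D$ so that $D\ge d_\tau(\mu,6\mu)$. Let $B=p^k>D$ and $\zeta=1/B$. The proofs below impose finitely many further computable lower bounds on $k$, and we fix $k$ above all of them.

**Definition 3 (Tests).** Let $t\in S$, and let $v$ be a positive integer.

- It passes the *leading test $t$* if, for some table, its base-$p$ expansion begins with the digit 1 followed by $N+1$ blocks of $k$ digits. The first $N$ blocks must have values $d_t(\alpha_1,\beta_1),\dots,d_t(\alpha_N,\beta_N)$, and the last must have value at most $D$.
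- It passes the *trailing test $t$* if, for some table, $v\equiv1+\sum_{s=1}^Nd_t(\alpha_s,\beta_s)B^s\pmod{B^{N+1}}$.

Both are effectively regular conditions on base-$p$ digits. Leading tests will work for all $p,q$. Trailing tests will give deterministic programs when $p,q$ are coprime.

**Lemma 4 (Three Tests Suffice).** *Let $t_1<t_2<t_3$ lie in $S$. Suppose that $v_j$ passes test $t_j$ for $j=1,2,3$, where the tests are all leading or all trailing. If (3) holds, then the machine halts.*

*Proof.* Take three witnessing tables $(\alpha^{(j)}_s,\beta^{(j)}_s)$, and let $N$ be the smallest of their lengths. We prove the following by induction on $i\le N$:

> The three $\alpha_i^{(j)}$ have a common value $\alpha_i$. With $V=\sum_{s<i}\alpha_sz^s$, each $\beta_i^{(j)}$ equals $[z^i]V^2$, and $[z^i]V^3=0$.

The coefficient of $z^s$ in $U^2$ or $U^3$ depends only on the coefficients of $U$ below position $s$. The claim therefore makes the shortest table correct, and Lemma 1 finishes the proof.

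Assume the claim at all positions below $i$. By (†), Lemma 3 applies to $V$. Also $[z^i]V^2\le5\mu^2$, since at most five ordered pairs of positions contribute. We have $V^3\equiv0\pmod{z^i}$, and $V$ is zero or has lowest coefficient 1. Hence $\xi=[z^i]V^3$ is 0 or 1, and $V^4\equiv0\pmod{z^{i+1}}$.

By the binomial theorem, $[z^s](1+V)^t=d_t(\alpha_s,\beta_s)$ for $1\le s<i$. At position $i$ we have
$$d_{t_j}\big(\alpha^{(j)}_i,\beta^{(j)}_i\big)-[z^i](1+V)^{t_j}=\varphi_j(t_j),$$
where
$$\varphi_j=\alpha^{(j)}_iX+\big(\beta^{(j)}_i-[z^i]V^2\big)\binom X2-\xi\binom X3\in\Phi.$$
By Lemma 2, the claim at $i$ follows if the integer $\Delta=\sum_j\omega_j\varphi_j(t_j)$ is zero. Below, the constants in $O(\cdot)$ are computable from $\mu,\tau,D$. They do not depend on $k$, $i$ or the tables. In particular, $\Delta=O(1)$.

*Trailing tests.* Put $u=1+V(B)$. Since $u\equiv1\pmod B$,
$$v_j\equiv u^{t_j}\big(1+\varphi_j(t_j)B^i\big)\pmod{B^{i+1}}.$$
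All factors are invertible modulo $B^{i+1}$, so (3) gives $1\equiv1+\Delta B^i$. Thus $B$ divides $\Delta$, which forces $\Delta=0$ for large $k$.

*Leading tests.* Put $u=1+V(\zeta)$ and $x_j=v_j/p^{\lfloor\log_pv_j\rfloor}$. Block $i+1$ of $v_j$ is at most $D$, so the digits after block $i$ contribute less than $(D+1)\zeta^{i+1}$ to $x_j$. With Lemma 3, this gives
$$x_j-u^{t_j}=\varphi_j(t_j)\zeta^i+O(\zeta^{i+1}).$$
Both $x_j$ and $u^{t_j}$ are at least 1 and are $1+O(\zeta)$. By the mean-value theorem, the same estimate holds for $\ln x_j-t_j\ln u$. Summing with weights $\omega_j$ yields
$$\sum_j\omega_j\ln x_j=\Delta\zeta^i+O(\zeta^{i+1}).$$
By (3), the left side is an integer multiple of $\ln p$. The right side is $O(\zeta)$, so both vanish for large $k$. Then $\Delta=O(\zeta)$, and again $\Delta=0$ for large $k$. ∎

We next choose the number whose powers will carry the table. Let $\ell$ be a prime divisor of $p$ that minimizes $\operatorname{ord}_\ell q/\operatorname{ord}_\ell p$. Put
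$$e=\operatorname{ord}_\ell q,\qquad e'=\operatorname{ord}_\ell p,\qquad r=q^{e'}/p^{e}.$$
Then $r$ is an integer not divisible by $\ell$, and $\log_pr$ is irrational. If $p,q$ are coprime, so are $p,r$.

**Lemma 5 (All Tests Can Succeed).** *If the machine halts, there is an integer $a\ge0$ such that $r^{ta}$ passes the leading test $t$ for every $t\in S$. If $p,q$ are coprime, the same statement holds for the trailing tests.*

*Proof.* Take the table from the second part of Lemma 1. It satisfies
$$(1+U)^t\equiv1+\sum_{s=1}^Nd_t(\alpha_s,\beta_s)z^s\pmod{z^{N+1}}.\tag{4}$$

*Leading tests.* Let $X_t$ be the right side of (4) evaluated at $\zeta$, and let $u=1+U(\zeta)$. By (†) and Lemma 3, $X_t\le u^t\le X_t+D\zeta^{N+1}$. So there is $u'>u$ such that all $x\in[u,u')$ and $t\in S$ satisfy
$$X_t\le x^t<X_t+(D+1)\zeta^{N+1}\le2.$$
The multiples of the irrational number $\log_pr$ are dense modulo 1. Hence $r^a=p^jx$ with $x\in[u,u')$ for arbitrarily large integers $a,j$. Once $j\ge k(N+1)$, each $r^{ta}=p^{tj}x^t$ begins with the required digits.

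*Trailing tests.* By (4), it suffices to solve $r^a\equiv1+U(B)\pmod{B^{N+1}}$. Take a power $W>1$ of $r$ with $W\equiv1\pmod{p^2}$. Let $G$ be the largest divisor of $W-1$ whose prime factors all divide $p$. We require $k$ to be so large that $G\mid B$.

For each prime $\pi\mid p$, the lifting-the-exponent formula gives
$$\operatorname{ord}_\pi(W^j-1)=\operatorname{ord}_\pi G+\operatorname{ord}_\pi j.$$
So $W$ has order $B^{N+1}/G$ modulo $B^{N+1}$. Its powers therefore cover all residues congruent to 1 modulo $G$, including $1+U(B)$. ∎

### 4.4 Step 4: The Program

Choose a positive integer $E\ge\max\{e\tau,\;2K\tau\log_p(r)/\varepsilon\}$. For $t\in S$, put
$$h_t=p^Er^{\tau-t}=p^{E-e(\tau-t)}q^{e'(\tau-t)}.$$
Note that $\operatorname{ord}_\ell h_t=Ee'$ does not depend on $t$. The program has one phase for each $t\in S$. A phase stops as soon as $n=0$, and otherwise goes through three stages.

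1. *Strip.* While $\ell\mid n$, replace $n$ by $n/h_t$. Stop if this quotient is not an integer.
2. *Read.* Remove base-$p$ digits one at a time, replacing $n$ by $\lfloor n/p\rfloor$. Whenever the removed digits form the expansion of a number that passes the leading test $t$, choose by $\star$ whether to enter stage 3.
3. *Spend.* While $p\mid n$, replace $n$ by $n/p$, spending exactly $C$ time units on each division.

If $p,q$ are coprime, we use a deterministic variant. Stage 2 ends as soon as the removed digits are the $k(N+1)$ digits that some table prescribes for the trailing test $t$. Stage 3 then replaces $n$ by $\lfloor n/p\rfloor$, at cost $C$ each time, until $n=0$.

Regular languages are closed under reversal, so each phase has finite control. We use one function per control state, and perform a division by $h_t$ as a chain of calls with divisors $p$ and $q$. The result is a $K$-phase program.

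Call the divisions in stage 3 *expensive*. Every other execution of a body costs at most some $C_0\ge1$ that does not depend on $C$. We choose
$$C\ge2KC_0\log_2(p)/\varepsilon,\qquad\kappa^*=C/\ln p.$$

### 4.5 Step 5: The Leading Constant

**Theorem 3.** *Let $p,q\ge2$ be multiplicatively independent, let $K\ge3$, and let $\varepsilon\in(0,1)$ be rational. From a Turing machine one can compute a $K$-phase program with divisors in $\{p,q\}$ and a number $\kappa^*>0$ such that:*

- *(a) every phase has leading constant at most $\kappa^*$;*
- *(b) if the machine halts, then $\kappa=K\kappa^*$;*
- *(c) if the machine does not halt, then $\kappa\le(2+\varepsilon)\kappa^*$.*

*If $p,q$ are coprime, the program is deterministic.*

*Proof.* (a) Since $C_0\le\kappa^*\ln2$, each execution of a body that divides by $b$ costs at most $\kappa^*\ln b$. The product of the divisors used on input $n\ge1$ is at most $n\max(p,q)$. So each phase takes time at most $\kappa^*\ln n+O(1)$.

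(b) Take $a$ from Lemma 5, and let
$$n=p^{Ea}r^{\tau a}(1+p^m),\qquad m\to\infty.$$
Phase $t$ divides by $h_t$ exactly $a$ times, and is left with $r^{ta}(1+p^m)$. The lowest $m$ digits of this number are those of $r^{ta}$, padded with zeros. Every phase can therefore enter stage 3 after $O(1)$ steps, and make $m-O(1)$ expensive divisions. Since $\ln n=m\ln p+O(1)$, we get $\kappa\ge K\kappa^*$. Equality follows from (a).

(c) Fix a run on $n\ge1$. Let $\Lambda=\log_pn$, and let $m_t$ count the expensive divisions of phase $t$. We claim that
$$\sum_tm_t\le(2+\varepsilon/2)\Lambda+2.\tag{5}$$
All other steps together cost at most $KC_0(\log_2n+2)\le\varepsilon C\Lambda/2+O(1)$, so (5) implies (c).

We may assume that some phase completes stage 1. Every such phase divides by its $h_t$ the same number of times, namely $a=\operatorname{ord}_\ell(n)/(Ee')$. The remaining values $n_t=n/h_t^a$ satisfy
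$$n_{t'}=r^{(t'-t)a}\,n_t.\tag{6}$$

*Deterministic variant.* If phase $t$ enters stage 3, then $n_t$ passes the trailing test $t$. By (6) and Lemma 4, at most two phases do so. Each has $m_t\le\Lambda+1$, which proves (5).

*Non-deterministic variant.* Here the phases may leave stage 2 at unrelated positions, so we compare the positions at which they spend time. Since $p^{Ea}\le n$,
$$\theta:=\tau a\log_pr\le\frac{\varepsilon\Lambda}{2K}.$$
Consider a phase with $m_t\ge1$. Let $i_t$ be the number of digits it removes in stage 2, and let $v_t$ be their value. Then $v_t$ passes the leading test $t$, and
$$v_t<p^{i_t},\qquad n_t\equiv v_t\pmod{p^{i_t+m_t}},\qquad i_t+m_t\le\Lambda.$$
Associate with this phase the possibly empty interval $I_t=[i_t+\theta,\;i_t+m_t]\subseteq[0,\Lambda]$.

Suppose that $x\in I_t\cap I_{t'}$ with $t<t'$. The positive integers $r^{(t'-t)a}v_t$ and $v_{t'}$ are both smaller than $p^x$. By (6), both are congruent to $n_{t'}$ modulo $p^{\lceil x\rceil}$. They are therefore equal.

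If three intervals had a common point, their numbers $v_t$ would satisfy (3), contradicting Lemma 4. So the intervals have total length at most $2\Lambda$. This gives $\sum_tm_t\le2\Lambda+K\theta$, and (5) follows. ∎

## 5 Consequences

**Corollary 1 (Dichotomy).** *Fix $K\ge3$ and a finite set of divisors, and consider the $K$-phase programs with divisors in that set. If the divisors are all powers of one integer, then $\kappa$ is computable. Otherwise, $\kappa$ can be approximated within a factor $K$, but within no factor $\rho<K/2$.*

*Proof.* The positive statements are Theorems 1 and 2. If the divisors are not all powers of one integer, two of them are multiplicatively independent. Apply Theorem 3 with $\rho(2+\varepsilon)<K$. An approximation is at least $K\kappa^*$ if the machine halts, and at most $\rho(2+\varepsilon)\kappa^*$ otherwise. This would decide halting. ∎

In particular, if the number of phases is unrestricted, no constant factor is achievable even for deterministic programs with divisors 2 and 3.

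**Corollary 2 (Proof Systems).** *Fix $p,q,K,\varepsilon$ as in Theorem 3. Consider a sound method for proving statements $\kappa\le\gamma$ with $\gamma$ rational, whose provable statements are recursively enumerable. There is a $K$-phase program with divisors in $\{p,q\}$ for which every provable bound satisfies*
$$\gamma\ge\sum_i\kappa_i\qquad\text{and}\qquad\gamma\ge\frac{K}{2+\varepsilon}\,\kappa.$$

*Proof.* For a program from Theorem 3, a proof of some $\gamma<K\kappa^*$ shows that the machine does not halt. Non-halting is not recursively enumerable, so some non-halting machine has no such proof. Apply (a) and (c) to its program. ∎

Thus tight measure functions always exist, but no effectively checkable family of templates captures their leading constants.

**Remark 1 (Bounds of the Form $n\ln n$).** Modify the program of Theorem 3 in the style of Merge-Sort. Repeat each call with divisor $b$ exactly $b$ times, and attach a counting loop of cost $2n+O(1)$ to each original step. The result is in the language of [1]. Repeated calls can make the same worst-case choices, so after divisors with product $R$ there are $R$ calls with argument $\lfloor n/R\rfloor$. Along a branch, these products sum to $O(n)$. The new running time is therefore $2nT(n)+O(n)$, and the barrier $K/2$ also holds for its coefficient of $n\ln n$. ∎

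The remaining gap is tied to two phases. Suppose that their constants $\kappa_{ij}$ were computable. Then $\frac1{K-1}\sum_{i<j}\kappa_{ij}$ would lie in $[\kappa,K\kappa/2]$, matching Corollary 1. The next result shows what such an algorithm would have to overcome. A set of non-negative integers is *$b$-automatic* if its base-$b$ expansions form a regular language.

**Proposition 1.** *Suppose that $\kappa$ can be approximated within a factor below $4/3$ for two-phase programs with divisors 2 and 3. Then one can decide whether a given 2-automatic set meets a given 3-automatic set.*

*Proof.* One phase removes binary digits, and the other removes ternary digits. When the removed digits represent a member of its set, a phase may switch to dividing by 6, at cost $C$ each time, for as long as $n\ge1$ and $6\mid n$. If $v$ belongs to both sets, the inputs $v+6^m$ give $\kappa\ge2C/\ln6$.

Conversely, suppose that both phases make more than $\frac12\log_6n$ expensive divisions. The two numbers they have read are smaller than $\sqrt n$, and congruent modulo a power of 6 that exceeds $\sqrt n$. So they are equal. Disjoint sets therefore give $\kappa\le\frac32C/\ln6+O(1)$, with the last term computable and independent of $C$. Take $C$ large. ∎

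One instance of this intersection problem is Erdős's conjecture that $2^m$ has a ternary digit 2 for every $m\ge9$; see [8].

## 6 Related Work

Amortized analysis [2], cost relations [3] and modular ranking-function methods [4] derive explicit bounds for much richer languages. Tight orders of growth are computable for size-change systems [5] and for a class of bounded-loop programs [6]. Our results concern the constant factor, in a setting where the order of growth is evident.

Undecidability with one integer variable goes back to Conway [9], whose programs multiply as well as divide. A chain of calls that only divides cannot support such an encoding of halting in its leading constant, by Theorem 1. Growth questions are also undecidable for matrix products [10] and for regular sequences in one base [11]. Theorem 2 shows that one base cannot cause this in our logarithmic setting.

Theorem 1 uses the classical cost-to-time ratio problem [12]. Theorem 2 uses maximum cycle means [13] and a pumping argument related to the ambiguity of automata [14]. The boundary in Corollary 1 is that of Cobham's theorem [15], although we do not use that theorem.

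**Comparison with [1].** That work proves that tight measure functions exist, and gives a sound synthesis procedure. We bound the precision of every synthesis procedure on a fragment of its language. On that fragment, linear programming comes within a factor 2 of the best possible guarantee.

**Comparison with [7].** The shifted words of Step 1 are a variant of its construction. There, one automaton sees both tracks, and the shift is part of the problem statement. Our phases share no control state, so the shift must be enforced arithmetically. Lemmas 2–4 do this for every triple of phases, which is what makes the gap grow with $K$.

**Comparison with [8,16–18].** First-order arithmetic with two independent bases is undecidable [16], even with only predicates for the powers [17], and even with two quantifier blocks [18]. Storing data in the leading digits of powers is an idea used in [17,18]. Those encodings check the data with quantifiers. For coprime bases, existential Büchi arithmetic is decidable [8], but it cannot express arbitrary regular conditions on digits. Our reduction uses one existentially chosen input and independent finite-state readers.

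## 7 Conclusion

For one-variable dividing programs with at least three phases, the optimal constant in a logarithmic bound is computable exactly when the permitted divisors are powers of one integer. Otherwise, adding the bounds of the $K$ phases gives a factor $K$, and no algorithm gives a factor below $K/2$. One future direction is the two-phase problem. Another is to decide logarithmic running time for branching programs with independent divisors.

## Appendix A. Proof for Theorem 1

Form a graph on the states. It has an edge from $(f,a)$ to $(g,a')$, labelled $(w,b)$, whenever an alternative of $(f,a)$ has cost $w$ and call $g((n-c)/b)$ with $ba'+c\equiv a\pmod M$. Keep the states reachable from some $(f_i,a)$. Arguments decrease, so these include the states of all reachable calls with argument at least $n_0$.

Consider the linear program
$$\text{minimize }\gamma\ge0\quad\text{subject to}\quad d_s+\gamma\ln b\ge w+d_{s'}\ \text{ for every edge }s\xrightarrow{(w,b)}s'.$$
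For fixed $\gamma$, these difference constraints are solvable exactly when every cycle has $\sum(\gamma\ln b-w)\ge0$. The optimum $\gamma^*$ is therefore the largest ratio $\sum w/\sum\ln b$ over simple cycles, or 0 if there is no cycle. In particular, it is computable.

*Upper bound.* Take an optimal solution. Add a common constant to all $d_s$, so that each exceeds the largest cost of an alternative plus $\max_{f,\,n<n_0}T(f,n)$. Put
$$\eta(f,n)=\begin{cases}\gamma^*\ln(n-\Gamma)+d_{f,\,n\bmod M}&\text{if }n\ge n_0,\\ T(f,n)&\text{if }n<n_0.\end{cases}$$
If caller and callee both have arguments at least $n_0$, the measure inequality follows from (1) and the edge constraint. If only the caller does, or it makes no call, the inequality follows from the size of $d_s$. Below $n_0$, it holds by the definition of $T$. Thus $\eta$ is a measure function, and $\kappa_i\le\gamma^*$.

*Lower bound.* If there is a cycle, follow a path from an entry state to an optimal cycle, and then traverse that cycle $j$ times. Take a fixed final argument, at least $n_0$ and with the required residue, and lift it along this walk. By (1), the resulting input satisfies $\ln n=j\sum\ln b+O(1)$. Its running time is at least $j\sum w$. Hence $\kappa_i\ge\gamma^*$.

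Finally, $\max_i\kappa_i\le\kappa\le\sum_i\kappa_i$, which gives the last assertion. ∎

## Appendix B. Proof for Theorem 2

In the normal form, replace each division by $b^j$ with $j$ divisions by $b$, using auxiliary functions of cost 0. This preserves running times. Enlarge $\Gamma$ and $n_0$ if necessary, take $M$ divisible by $b$, and put $n_1=n_0+\Gamma+1$.

*Configurations.* We describe all calls at depth $j$ relative to $x=\lfloor n/b^j\rfloor$. A *configuration* $(a,X)$ consists of $a=x\bmod M$ and a multiset $X$ of pairs $(f,e)$, each representing a call $f(x+e)$. Initial configurations have any residue $a$ and $X=\{(f_1,0),\dots,(f_K,0)\}$.

A *move* chooses a digit $\delta\in[0,b)$ and a residue $a'$ with $ba'+\delta\equiv a\pmod M$. For each member $(f,e)$, it also chooses an alternative of the state $(f,(a+e)\bmod M)$. Each call $g((n-c)/b)$ of that alternative contributes $(g,(\delta+e-c)/b)$ to the new multiset. The *weight* of the move is the total cost of its alternatives. Moves preserve $|e|\le\Gamma+1$, so only finitely many distinct pairs occur. Every configuration has a finite, non-zero number of moves.

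Every path of $J$ moves from an initial configuration describes the first $J$ levels of a run on an input with $\log_bn=J+O(1)$. To obtain that input, choose the final $x\in[n_1,n_1+M)$ with the required residue, and append the chosen digits in reverse order. Conversely, every run follows such a path while $x\ge n_1$. This accounts for $\log_bn+O(1)$ levels, after which all pending arguments are bounded.

*Finitely many reachable configurations.* The multisets have bounded size, so the final pending calls cost $O(1)$. Let $\nu$ be the maximum mean weight of a reachable cycle. The heaviest path of $J$ moves has weight $\nu J+O(1)$. Hence $\kappa=\nu/\ln b$, and $\nu$ is a computable rational.

*Infinitely many reachable configurations.* Define a *pruned* system. It starts with a sub-multiset of the entry calls, and in each move every member retains a non-empty selection of its calls. Every reachable configuration is also reachable in the pruned system, by retaining just the ancestors of its members.

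By König's lemma, the pruned system has an infinite path with no repeated configuration. Infinitely many configurations on it have the same residue and the same support. By Dickson's lemma, the path therefore has a segment
$$(a,X)\longrightarrow(a,X+Y),\qquad Y\ne\emptyset,\quad\operatorname{supp}Y\subseteq\operatorname{supp}X.$$

This segment can be repeated from any $(a,X+Z)$ with $\operatorname{supp}Z\subseteq\operatorname{supp}X$, by letting each member of $Z$ imitate an equal member of $X$. The result is $(a,X+Y+Z')$, where $|Z'|\ge|Z|$ and $\operatorname{supp}Z'\subseteq\operatorname{supp}X$. Thus $j$ repetitions produce $\Omega(j^2)$ calls within $O(j)$ levels.

Give the discarded calls arbitrary alternatives, and complete the run. Each original call accounts for boundedly many auxiliary calls and costs at least 1. So the run takes time $\Omega(j^2)$ on an input with $\ln n=\Theta(j)$.

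To decide which case holds, explore the reachable configurations while also looking for a reachable segment of this form in the pruned system. Exactly one of the two procedures terminates. ∎
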